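\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\renyi}{R\'{e}nyi }
\newcommand{\csiszar}{Csisz\'{a}r }
\newcommand{\Ia}{I_{\alpha}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{The Critical Exponent of Iterated Projections for a Family of Relative Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a probability measure is projected cyclically onto finitely many convex sets, in the sense of the $\alpha$-relative entropy $\Ia$, and that the Pythagorean identity holds at each step. We ask how far the iterates can travel. The answer is governed by the exponent $\beta=|1/\alpha-1/2|$ and by the mutual likelihood ratios of the tilted iterates. If these ratios are at most $K$, then the squared variation distance between the first and last tilted iterates is at most a constant times $K^{\beta}$ times the sum of the one-step divergences. The constant depends neither on the alphabet nor on the number of steps. For $\alpha\neq2$ the order $K^\beta$ is attained on finite alphabets. When $\alpha\ne2$ and the sets share a point at finite divergence from the initial measure, we obtain two exact thresholds. A nondecreasing bound $K_n$ on the ratios up to time $n$, valid for all large $n$, guarantees convergence of the tilted iterates if and only if $\sum_n 1/(nK_n^{\beta})=\infty$. A uniform bound on the ratios in the Orlicz space $\exp(L^\gamma)$ guarantees it if and only if $\gamma\ge\beta$. Kullback-Leibler divergence is included, with $\beta=1/2$.
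\end{abstract}

\section{Introduction}
\label{sec:introduction}

Relative entropy is often treated as a squared distance between probability measures. The justification is Csisz\'{a}r's Pythagorean theorem \cite{Csi75}: if $Q$ minimizes $I(\cdot\|R)$ over a convex set, then $I(P\|R)\ge I(P\|Q)+I(Q\|R)$ for every $P$ in the set, and equality is typical under linear constraints.

The same theorem holds for the $\alpha$-relative entropies $\Ia$, $\alpha>0$, which come from mismatched source coding and guessing \cite{BluMcE,Sun07} and reduce to relative entropy at $\alpha=1$. Sundaresan \cite{Sun07} proved it for finite alphabets. Kumar and Sundaresan \cite{KS11} proved it on general measure spaces, together with an existence theorem for projections and a rule for composing two projections onto nested sets. That rule assumes the Pythagorean relation with equality.

In computations the sets are seldom nested, and one projects onto several of them in turn, many times over. For subspaces of a Hilbert space, squared lengths continue to add up to a constant factor. Indeed, Sakai \cite{Sak} showed that cyclic orthogonal projections satisfy
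\begin{equation}
\label{eqn:sakai}
 \|x_n-x_0\|^2\le C\sum_{j=1}^n\|x_j-x_{j-1}\|^2
\end{equation}
with $C$ independent of $n$. The convergence theorem of von Neumann and Halperin \cite{Hal} is a consequence. Our first question is whether $\Ia$ is a squared distance in this stronger sense, given that every single step is Pythagorean.

We show that it is, at a price that can be determined up to constants. Let $Q_0,Q_1,\dots$ be the iterates and let $Q_n'$ be the tilt of $Q_n$, whose density is proportional to the $\alpha$th power of that of $Q_n$. If all the ratios $dQ_k'/dQ_l'$ are at most $K$, then
\begin{equation}
\label{eqn:intro}
 |Q_n'-Q_0'|^2\le CK^{\beta}\sum_{j=1}^n \Ia(Q_j,Q_{j-1}),
\end{equation}
where $|\cdot|$ is the variation norm and
\[
 \beta:=\left|\frac1\alpha-\frac12\right|.
\]
For $\alpha\neq 2$, the factor $K^\beta$ has the right order even for two linear families on a finite alphabet.

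Our second question is how large the ratios may become before convergence is lost. Assume that $\alpha\ne2$ and that the sets have a common member at finite divergence from $Q_0$. We prove that a nondecreasing bound $K_n$ on the ratios up to time $n$, for large $n$, forces $Q_n'$ to converge exactly when $\sum_n1/(nK_n^\beta)$ diverges. Likewise, a uniform bound on the moments $\int\exp\{c\,(dQ_k'/dQ_l')^{\gamma}\}\,dQ_0'$ forces convergence exactly when $\gamma\ge\beta$. For ordinary $I$-projections, therefore, likelihood ratios of size $(\log n)^2$ are harmless, while ratios of size $(\log n)^{2+\epsilon}$ can keep the iterates in motion forever.

Earlier convergence theorems restrict the alphabet or the sets. For linear families on a finite alphabet, convergence is due to \csiszar \cite{Csi75} when $\alpha=1$ and to Kumar and Sundaresan \cite[Sec.~VI]{KS15} when $\alpha<1$. R\"uschendorf \cite{Rus} treated two marginal constraints on general spaces under additional conditions. For $\alpha>1$ the iteration is related by duality to the alternating algorithm of approximation theory, whose convergence was proved by Deutsch \cite{Deu} and Pinkus \cite{Pin} when the sum of the subspaces is closed; see Bargetz and Medjic \cite{BarMed} for the duality and for rates. We assume nothing of this kind.

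Two borrowed ideas should be pointed out. The device of looking at times when the step is unusually short is due to Jones \cite{Jon}. Temlyakov \cite{Tem} turned it into a series test for weak greedy algorithms, and our series has the same form as his. An orbit that drifts slowly through infinitely many independent directions appears in Hundal's example \cite{Hun} for convex sets in Hilbert space. What has to be added here is a way of sustaining such a drift with linear constraints only, and with the smallest possible likelihood ratios.

Section \ref{sec:many} fixes the notation and proves (\ref{eqn:intro}). Section \ref{sec:convergence} proves the convergence criterion. Section \ref{sec:sharp} shows that both are sharp, using a construction carried out in the Appendix. Section \ref{sec:summary} is a summary.

\section{Pythagorean property over many steps}
\label{sec:many}

Fix $\alpha>0$ and put $\rho=(1-\alpha)/\alpha$. Let $\mu$ be a $\sigma$-finite measure on $(\mathbb X,\mathcal X)$. Probability measures $P,Q,R$ are assumed to have $\mu$-densities $p,q,r$ in $L^\alpha(\mu)$. Write $\|p\|=(\int p^\alpha d\mu)^{1/\alpha}$ and $|P-Q|=\int|p-q|\,d\mu$. The tilt $P'$ has density $p'=(p/\|p\|)^\alpha$. For $\alpha\ne1$,
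\begin{equation}
\label{eqn:def}
 \Ia(P,Q)=\frac1\rho\log\int\frac{p}{\|p\|}\left(\frac{q}{\|q\|}\right)^{\alpha-1}d\mu ,
\end{equation}
and $I_1(P,Q)=I(P\|Q)$. In all cases $\Ia(P,Q)$ is the \renyi divergence of order $1/\alpha$ of $P'$ from $Q'$. Logarithms are natural. The $\Ia$-projection of $R$ on a convex set $E$ is the $Q\in E$ at which $\Ia(\cdot,R)$ attains a finite minimum.

We shall use the following known facts.

\begin{lemma}
\label{lem:known}
1) $|P'-Q'|^2\le2\max\{1,\alpha\}\,\Ia(P,Q)$. Moreover, $\Ia(P,Q)$ is a lower semicontinuous function of $P'$ in the variation norm.

2) If $Q$ is the $\Ia$-projection of $R$ on a convex set $E$, then
\begin{equation}
\label{eqn:pyth}
 \Ia(P,R)\ge \Ia(P,Q)+\Ia(Q,R),\quad P\in E .
\end{equation}
Equality holds if $Q=tP+(1-t)S$ with $S\in E$ and $0<t<1$. $\hfill\IEEEQEDopen$
\end{lemma}

Statement 1) consists of standard properties of \renyi divergence \cite{vEH}. Statement 2) is in \cite[Sec.~III]{KS11}, and in \cite{Csi75} for $\alpha=1$.

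\begin{definition}
Let $E_1,\dots,E_N$, $N\ge2$, be convex sets of probability measures, and put $E_{n+N}=E_n$. An \emph{orbit} is a finite or infinite sequence $Q_0=R,Q_1,\dots$ in which $Q_n$ is the $\Ia$-projection of $Q_{n-1}$ on $E_n$. We write
\[
 \delta_n=\Ia(Q_n,Q_{n-1}),\qquad s_n=\delta_1+\dots+\delta_n .
\]
The orbit is \emph{orthogonal} if its members are mutually absolutely continuous and
\begin{equation}
\label{eqn:orth}
 \Ia(Q_m,Q_{n-1})=\Ia(Q_m,Q_n)+\delta_n<\infty
\end{equation}
whenever $m,n\ge1$ and $m\equiv n \pmod N$. For such an orbit we define the function
\[
 \Lambda_n:=\max_{0\le k,l\le n}\frac{dQ_k'}{dQ_l'}\ \ge1 .
\]
$\hfill\IEEEQEDopen$
\end{definition}

Orthogonality asks for equality in (\ref{eqn:pyth}) only when $P$ is itself an iterate. A \emph{linear family} is a set of the form $\{P:\int g\,dP=0\text{ for all }g\in\mathcal G\}$. An orbit on linear families is automatically orthogonal if each ratio $dQ_k/dQ_l$ exists and is bounded. Indeed, $(1+t)Q_n-tQ_m$ then lies in $E_n$ for $m\equiv n$ and small $t>0$, so Lemma \ref{lem:known} applies.

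Two increasing functions will be used throughout:
\[
 \varphi(u):=\int_1^u x^{\alpha-2}dx,\qquad \chi(t):=\frac1\alpha\int_0^te^{\rho x}dx .
\]
Note that
\begin{equation}
\label{eqn:scale}
 \varphi(au)-\varphi(av)=a^{\alpha-1}[\varphi(u)-\varphi(v)],
\end{equation}
and that $\varphi(u)\le u^\alpha$ for $u\ge1$. Put $\eta=1+1/\alpha$. The next lemma bounds the defect in the Pythagorean identity between distant iterates.

\begin{lemma}
\label{lem:key}
Let $Q_0,\dots,Q_n$ be an orthogonal orbit with $s_n\le s$ and $\int\Lambda_n^{\eta}\,dR'<\infty$. Let $N\le m\le n$ and $A_m:=\sum_{l=m-N+2}^m\sqrt{\delta_l}$. Then, for all $K\ge1$ and $0\le k\le n$,
\begin{align}
 &\chi\big(\Ia(Q_m,Q_k)+s_k\big)-\chi(s_m)\nonumber\\
 &\quad\le CK^\beta A_m\sum_{j=1}^n\sqrt{\delta_j}+Cn\int_{\Lambda_n>K}\Lambda_n^\eta\,dR' ,
 \label{eqn:key}
\end{align}
where $C$ depends only on $\alpha$, $N$ and $s$. $\hfill\IEEEQEDopen$
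\end{lemma}

\begin{IEEEproof}
We work on $\{r>0\}$ and rescale the densities, setting
\[
 u_j=e^{-s_j/\alpha}\frac{q_j}{\|q_j\|},\qquad f_j=\varphi(u_j)-\varphi(u_{j-1}).
\]
Let $u_-$ and $u_+$ be the pointwise minimum and maximum of $u_0,\dots,u_n$. Then $u_+/u_-\le(e^s\Lambda_n)^{1/\alpha}$ and $u_-^\alpha\le r'$. Hence, by (\ref{eqn:scale}),
\begin{equation}
\label{eqn:crude}
 u_+[\varphi(u_+)-\varphi(u_-)]\le (e^s\Lambda_n)^{\eta}\,r' .
\end{equation}
All the integrals and divergences below are therefore finite. From (\ref{eqn:def}), or directly when $\alpha=1$, we get for $i,k,l\le n$
\begin{align}
 &e^{s_i/\alpha}\int u_i[\varphi(u_l)-\varphi(u_k)]\,d\mu\nonumber\\
 &\ =\chi\big(\Ia(Q_i,Q_k)+s_k\big)-\chi\big(\Ia(Q_i,Q_l)+s_l\big).
 \label{eqn:lin}
\end{align}
In particular, (\ref{eqn:orth}) becomes
\begin{equation}
\label{eqn:orthlin}
 \int u_if_j\,d\mu=0\quad\text{for } i,j\ge1,\ i\equiv j\ (\mathrm{mod}\ N).
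\end{equation}
Taking $i=l=m$ in (\ref{eqn:lin}) shows that the left side of (\ref{eqn:key}) is at most $e^{s/\alpha}\sum_{j\le n}|\int u_mf_j\,d\mu|$. For each $j$ there is an $i\equiv j$ with $m-N<i\le m$. Subtracting (\ref{eqn:orthlin}) gives
\begin{equation}
\label{eqn:window}
 \left|\int u_mf_j\,d\mu\right|\le\sum_{l=m-N+2}^m\int|u_l-u_{l-1}|\,|f_j|\,d\mu .
\end{equation}

By (\ref{eqn:crude}), the set $\{\Lambda_n>K\}$ accounts for the last term of (\ref{eqn:key}). To treat its complement, define
\[
 B_j:=\int_{u_{j-1}}^{u_j}[\varphi(x)-\varphi(u_{j-1})]\,dx=u_jf_j+\frac{u_{j-1}^\alpha-u_j^\alpha}{\alpha}.
\]
By (\ref{eqn:orthlin}), $\int B_j\,d\mu=(e^{-s_{j-1}}-e^{-s_j})/\alpha\le\delta_j/\alpha$. With the extrema of $\varphi'$ taken over $[u_-,u_+]$, the integral defining $B_j$ gives
\[
 2B_l\ge(u_l-u_{l-1})^2\min\varphi',\qquad 2B_j\ge f_j^2/\max\varphi' .
\]
On $\{\Lambda_n\le K\}$ we have
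\[
 \max\varphi'/\min\varphi'=(u_+/u_-)^{|\alpha-2|}\le(e^sK)^{2\beta},
\]
and so $|u_l-u_{l-1}|\,|f_j|\le2(e^sK)^\beta\sqrt{B_lB_j}$ there. By the Cauchy-Schwarz inequality, the integral over this set is at most $CK^\beta\sqrt{\delta_l\delta_j}$. Insert this in (\ref{eqn:window}) and sum over $j$.
\end{IEEEproof}

We can now prove the analog of (\ref{eqn:sakai}).

\begin{thm}
\label{thm:many}
Let $\alpha>0$. There is a constant $C$, depending only on $\alpha$ and $N$, such that every orthogonal orbit with $\Lambda_n\le K$ a.e.$[R']$ satisfies
\[
 |Q_n'-R'|^2\le CK^\beta\sum_{j=1}^n\Ia(Q_j,Q_{j-1}).
\]
$\hfill\IEEEQEDopen$
\end{thm}

\begin{IEEEproof}
The left side is at most $4$, so we may assume that $s_n\le1$. If $n<N$, apply statement 1) of Lemma \ref{lem:known} to each step and use the triangle inequality.

Let $n\ge N$. We have $\sum_{m=N}^nA_m^2\le N^2s_n$, and this sum has at least $n/N$ terms. Some $m$ thus satisfies $A_m^2\le N^3s_n/n$. Also $\sum_{j\le n}\sqrt{\delta_j}\le\sqrt{ns_n}$ and $\chi(s_m)\le Cs_n$. Lemma \ref{lem:key} now yields
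\[
 \chi\big(\Ia(Q_m,Q_k)\big)\le CK^\beta s_n,\qquad 0\le k\le n .
\]
Since $\chi(t)\ge c\min\{t,1\}$ for some $c=c(\alpha)>0$, Lemma \ref{lem:known} gives $|Q_m'-Q_k'|^2\le CK^\beta s_n$. Use this with $k=0$ and with $k=n$.
\end{IEEEproof}

\section{Convergence of iterated projections}
\label{sec:convergence}

For convergence the likelihood ratios need not be bounded. It is enough to control the moment
\[
 \lambda_n:=\left(\int\Lambda_n^{\,1+\log n}\,dR'\right)^{1/(1+\log n)}\in[1,\infty],
\]
which never exceeds the essential supremum of $\Lambda_n$. Call an infinite orbit \emph{feasible} if $\Ia(P,R)<\infty$ for some $P$ in $E:=E_1\cap\dots\cap E_N$.

\begin{thm}
\label{thm:conv}
Let $\alpha\neq2$, and consider a feasible orthogonal orbit with
\begin{equation}
\label{eqn:series}
 \sum_{n\ge1}\frac1{n\lambda_n^\beta}=\infty .
\end{equation}

1) The sequence $Q_n'$ converges in variation. If the limit is the tilt of some $Q\in E$, then $Q$ is the $\Ia$-projection of $R$ on $E$.

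2) If the set of densities of each $E_i$ is closed in $L^\alpha(\mu)$, then such a $Q$ exists, and $q_n\to q$ in $L^\alpha(\mu)$. $\hfill\IEEEQEDopen$
\end{thm}

\begin{IEEEproof}
1) Repeated use of (\ref{eqn:pyth}) gives
\begin{equation}
\label{eqn:s}
 s:=\lim_n s_n\le \Ia(P,R)\quad\text{for all }P\in E,
\end{equation}
so $s<\infty$. Let $\mathcal N$ be the set of $n\ge N$ with $\lambda_n\le n$ and $1+\log n\ge\eta$. Since $\beta>0$, the series (\ref{eqn:series}) still diverges over $\mathcal N$. For $n\in\mathcal N$, apply Lemma \ref{lem:key} with $m=n$ and $K=e^{\eta+3}\lambda_n$. We have
\[
 \int_{\Lambda_n>K}\Lambda_n^\eta\,dR'\le K^{\eta}\left(\frac{\lambda_n}{K}\right)^{1+\log n}\le Cn^{-3}.
\]
The right side of (\ref{eqn:key}), which we call $\Gamma_n$, therefore satisfies
\[
 \sum_{n\in\mathcal N}\frac{\Gamma_n}{n\lambda_n^\beta}
 \le C\sum_{n\ge N}A_n\cdot\frac1n\sum_{j=1}^n\sqrt{\delta_j}+C\sum_{n\ge1} n^{-3}.
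\]
The sequence $(A_n)$ is square summable. So are the averages of $(\sqrt{\delta_j})$, by Hardy's inequality. The sum is thus finite, and hence $\Gamma_n\to0$ along some subsequence $(n_i)$.

As $\chi$ is continuous and strictly increasing, (\ref{eqn:key}) gives
\begin{equation}
\label{eqn:limsup}
 \limsup_{i\to\infty}\Ia(Q_{n_i},Q_k)\le s-s_k\quad\text{for every }k.
\end{equation}
By Lemma \ref{lem:known} and the triangle inequality,
\[
 |Q_k'-Q_l'|\le C\big(\sqrt{s-s_k}+\sqrt{s-s_l}\,\big).
\]
So $Q_n'$ converges. If the limit is $Q'$ with $Q\in E$, then (\ref{eqn:limsup}) with $k=0$ and lower semicontinuity give $\Ia(Q,R)\le s$. By (\ref{eqn:s}), $Q$ is the projection.

2) We argue as in the existence proof of \cite{KS11}. By 1) and generalized dominated convergence, $q_n/\|q_n\|$ converges in $L^\alpha(\mu)$ to some $g\ge0$ with $\|g\|=1$. Fatou's lemma gives $\liminf 1/\|q_n\|\ge\int g\,d\mu>0$, so $\|q_n\|$ is bounded. Take any subsequence, within one residue class $i$ modulo $N$, on which $\|q_n\|$ tends to a limit $c$. On it $q_n\to cg$, so $cg$ is the density of a member of $E_i$. Hence $c=1/\int g\,d\mu$, whatever the subsequence and the class. The claim follows with $q=cg$.
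\end{IEEEproof}

\section{Sharpness}
\label{sec:sharp}

Examples will be produced by reading (\ref{eqn:orthlin}) backwards.

\begin{lemma}
\label{lem:converse}
Let $\mu$ be finite. Let $v_0,v_1,\dots$ be a finite or infinite sequence of positive functions, each bounded away from $0$ and $\infty$, and let $f_n=\varphi(v_n)-\varphi(v_{n-1})$. Suppose that
\begin{equation}
\label{eqn:moments}
 \int v_mf_n\,d\mu=0\quad\text{for }m,n\ge1,\ m\equiv n\ (\mathrm{mod}\ 2).
\end{equation}
Then the measures $Q_n$ with densities proportional to $v_n$ form an orthogonal orbit on the linear families
\[
 E_i=\Big\{P:\int f_n\,dP=0\text{ for all }n\equiv i\ (\mathrm{mod}\ 2)\Big\}.
\]
At step $n$ the Pythagorean identity holds for every $P\in E_n$, and $\delta_n=\alpha\log(\|v_{n-1}\|/\|v_n\|)$. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
Let $P\in E_n$. If $\alpha\ne1$, then $\int pv_n^{\alpha-1}d\mu=\int pv_{n-1}^{\alpha-1}d\mu$. If $\alpha=1$, then $\int p\log(v_n/v_{n-1})\,d\mu=0$. In both cases
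\[
 \Ia(P,Q_{n-1})=\Ia(P,Q_n)+\alpha\log(\|v_{n-1}\|/\|v_n\|).
\]
Since $Q_n\in E_n$ by (\ref{eqn:moments}), all the assertions follow.
\end{IEEEproof}

\begin{thm}
\label{thm:sharp}
Let $\alpha\ne2$, and let $1\le K_1\le K_2\le\cdots$ satisfy $\sum_n1/(nK_n^\beta)<\infty$. Let $\mu$ be Lebesgue measure on $[0,1]$. There are two linear families, each defined by countably many bounded functions, which share a member with a bounded positive density and have the following property. The orbit of $R=\mu$ exists, each $\Lambda_n$ is bounded, and at each step the Pythagorean identity holds on the whole family. Moreover, for some $c=c(\alpha)>0$ and all sufficiently large $n$:

1) $\Lambda_n\le K_n$ a.e.;

2) $\mu\{\sup_k\Lambda_k>K_n\}\le n^{-1/2}$;

3) $|Q_m'-Q_n'|\ge c$ for every $m\ge20n$. $\hfill\IEEEQEDopen$
\end{thm}

\begin{remark}
\label{rem:closed}
These families are closed in $L^\alpha(\mu)$ when $\alpha\ge1$. When $\alpha<1$ they can be replaced by convex subsets that are closed in $L^\alpha(\mu)$, without changing the orbit or losing the common member. The closedness hypothesis of \cite{KS11} therefore does not move the threshold.
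\end{remark}

The theorem and the remark are proved in the Appendix. Combining Theorem \ref{thm:sharp} with Theorem \ref{thm:conv} gives the two thresholds.

\begin{corollary}
\label{cor:threshold}
Let $\alpha\ne2$, and consider feasible orthogonal orbits on arbitrary measure spaces.

1) (\emph{Growth}) Let $K_n\ge1$ be nondecreasing. The condition that $\Lambda_n\le K_n$ for all large $n$ implies convergence of $Q_n'$ in variation if and only if $\sum_n1/(nK_n^\beta)=\infty$.

2) (\emph{Integrability}) Let $\gamma>0$. The condition that
\begin{equation}
\label{eqn:orlicz}
 \sup_{k,l}\int\exp\left\{c\left(\frac{dQ_k'}{dQ_l'}\right)^{\gamma}\right\}dR'<\infty
\end{equation}
for some $c>0$ implies convergence of $Q_n'$ in variation if and only if $\gamma\ge\beta$. $\hfill\IEEEQEDopen$
\end{corollary}

\begin{IEEEproof}
Statement 1) is immediate. For 2), let $\gamma\ge\beta$. Then (\ref{eqn:orlicz}) also holds with exponent $\beta$. Since $x^a\le(a/c)^ae^{cx}$ for $x,a>0$, the $t$th moment of each ratio is at most $C(t/(c\beta))^{t/\beta}$. Take $t=1+\log n$ and sum over the $(n+1)^2$ ratios that enter $\Lambda_n$. As $(n+1)^{2/t}$ is bounded, we get $\lambda_n^\beta=O(1+\log n)$, and (\ref{eqn:series}) holds.

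Now let $\gamma<\beta$. Apply Theorem \ref{thm:sharp} with $K_n^\beta=\log n\,(\log\log n)^2$ for large $n$. Then $\exp(K_n^\gamma)=n^{o(1)}$, and property 2) gives
\[
 \int e^{(\sup_k\Lambda_k)^\gamma}d\mu\le C+\sum_j2^{-j/2}\exp\big(K_{2^{j+1}}^\gamma\big)<\infty .
\]
Since $R'=\mu$, (\ref{eqn:orlicz}) holds. By property 3), $Q_n'$ does not converge.
\end{IEEEproof}

Finally, we show that Theorem \ref{thm:many} cannot be improved, even on finite alphabets.

\begin{thm}
\label{thm:finite}
Let $\alpha\ne2$. There is a $c'=c'(\alpha)>0$ such that for every sufficiently large $K$ one can find a finite alphabet with counting measure, two linear families, and an orthogonal orbit $Q_0,\dots,Q_n$ of full support, for which $\Lambda_n\le K$ and
\[
 |Q_n'-Q_0'|^2\ge c'K^\beta\sum_{j=1}^n\Ia(Q_j,Q_{j-1})>0 .
\]
$\hfill\IEEEQEDopen$
\end{thm}

\begin{IEEEproof}
Let $\mathcal A(K)$ be the supremum of $|Q_n'-Q_0'|^2/s_n$ over all such orbits with $\Lambda_n\le K$ and $s_n>0$. If the theorem fails, there is an increasing sequence $(x_i)$ with $x_i^\beta\ge2^i$ and $\mathcal A(x_i)\le2^{-i}x_i^\beta$. Form a sequence $y_0\le y_1\le\cdots$ by repeating each $x_i$ in a run of length $\lceil2^{-i}x_i^\beta\rceil$. Then $\sum_jy_j^{-\beta}<\infty$. Theorem \ref{thm:sharp} thus applies to the sequence given by $K_n=y_j$ for $20^{j-1}<n\le20^j$. Its proof supplies the orbit in the form of Lemma \ref{lem:converse}.

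Fix a large $j$, and put $n=20^{j-1}$ and $m=20^j$. Consider the finitely many bounded functions $v_kf_l$ ($n<k,l\le m$), $v_k^\alpha$ ($n\le k\le m$) and $|q_m'-q_n'|$. The mean of an integrable random vector lies in the convex hull of any set that contains it almost surely. So some finitely supported probability measure $\mu_0$, carried by $\{\Lambda_m\le y_j\}$, gives these functions the same integrals as $\mu$ does.

Put counting measure on the support of $\mu_0$. By (\ref{eqn:scale}), the functions $\mu_0(\{x\})^{1/\alpha}v_k(x)$, $n\le k\le m$, satisfy the hypothesis of Lemma \ref{lem:converse} and have the same norms as before. The resulting orbit has the same one-step divergences, the same distance between its tilted end points, and tilted ratios at most $y_j$. Consequently
\[
 c^2\le\mathcal A(y_j)\,(s_{20^j}-s_{20^{j-1}}).
\]
Summing over the $j$ in the $i$th run shows that, for every large $i$, the sequence $(s_n)$ gains at least $c^2$ during that run. This contradicts (\ref{eqn:s}), which holds for every orbit.
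\end{IEEEproof}

\section{Summary}
\label{sec:summary}

Along orthogonal orbits, the Hilbert space inequality (\ref{eqn:sakai}) survives for $\Ia$ with a loss of exact order $K^{|1/\alpha-1/2|}$, where $K$ bounds the likelihood ratios of the tilted iterates. For $\alpha\neq2$, the same exponent determines which growth rates and which exponential moments of these ratios force a feasible orthogonal orbit to converge. The thresholds are worst-case statements over all constraint sets, and the hypotheses concern the orbit. We have not studied how to verify them from the structure of particular constraints.

\begin{thebibliography}{99}

\bibitem{Csi75} I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, pp.~146--158, 1975.

\bibitem{BluMcE} A.~C. Blumer and R.~J. McEliece, ``The R\'enyi redundancy of generalized Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~1242--1249, 1988.

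\bibitem{Sun07} R.~Sundaresan, ``Guessing under source uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~269--287, 2007.

\bibitem{KS11} M.~Ashok Kumar and R.~Sundaresan, ``Further results on geometric properties of a family of relative entropies,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011, arXiv:1102.4923.

\bibitem{Sak} M.~Sakai, ``Strong convergence of infinite products of orthogonal projections in Hilbert space,'' \emph{Appl. Anal.}, vol.~59, pp.~109--120, 1995.

\bibitem{Hal} I.~Halperin, ``The product of projection operators,'' \emph{Acta Sci. Math. (Szeged)}, vol.~23, pp.~96--99, 1962.

\bibitem{KS15} M.~Ashok Kumar and R.~Sundaresan, ``Minimization problems based on relative $\alpha$-entropy I: Forward projection,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1410.2346.

\bibitem{Rus} L.~R\"uschendorf, ``Convergence of the iterative proportional fitting procedure,'' \emph{Ann. Statist.}, vol.~23, pp.~1160--1174, 1995.

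\bibitem{Deu} F.~Deutsch, ``The alternating method of von Neumann,'' in \emph{Multivariate Approximation Theory}. Basel: Birkh\"auser, 1979, pp.~83--96.

\bibitem{Pin} A.~Pinkus, ``The alternating algorithm in a uniformly convex and uniformly smooth Banach space,'' \emph{J. Math. Anal. Appl.}, vol.~421, pp.~747--753, 2015.

\bibitem{BarMed} C.~Bargetz and E.~Medjic, ``On the rate of convergence of iterated Bregman projections and of the alternating algorithm,'' arXiv:1905.00605, 2019.

\bibitem{Jon} L.~K. Jones, ``On a conjecture of Huber concerning the convergence of projection pursuit regression,'' \emph{Ann. Statist.}, vol.~15, pp.~880--882, 1987.

\bibitem{Tem} V.~N. Temlyakov, ``Weak greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~12, pp.~213--227, 2000.

\bibitem{Hun} H.~S. Hundal, ``An alternating projection that does not converge in norm,'' \emph{Nonlinear Anal.}, vol.~57, pp.~35--61, 2004.

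\bibitem{vEH} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback-Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~3797--3820, 2014.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:sharp}}

A point of the alphabet matters only through the sequence of values that the densities take there, and (\ref{eqn:moments}) is linear in the law of that sequence. We shall start with a slowly drifting random sequence, which violates (\ref{eqn:moments}), and add mass on other sequences until the violation cancels exactly. Lemma \ref{lem:switch} cancels it approximately, and Lemma \ref{lem:absorb} removes the remaining error. Throughout, $C,C_1,C_2,\dots$ depend only on $\alpha$.

\subsection{Paths and kernels}

A \emph{path} is a positive sequence $u=(u_n)_{n\ge0}$. A finite measure $\nu$ on paths is \emph{balanced} if $\int\varphi(u_n)\,d\nu$ does not depend on $n$. Its \emph{kernel} is
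\[
 G_\nu(m,n)=\int u_m[\varphi(u_n)-\varphi(u_{n-1})]\,d\nu .
\]
Kernels, and all identities between them, are considered only for $m,n\ge1$ of equal parity. Let $[T]=\{1,\dots,T\}$, let $J_T$ be the indicator of $[T]^2$, and let $(\xi\otimes\zeta)(m,n)=\xi_m\zeta_n$.

For a finitely supported kernel $A$, let $\|A\|_*$ be the infimum of $\sum|c_i|$ over finite representations $A=\sum c_i\,\xi^i\otimes\zeta^i$ by sequences bounded by $1$ in absolute value. If $A$ is supported in $[T]^2$ and $\|A\|_*\le a$, then $A$ is $a$ times a convex combination of kernels $\xi\otimes\zeta$ with $\xi,\zeta\in\{\pm1\}^{[T]}$. Any $A$ supported in $[T]^2$ also satisfies
\begin{equation}
\label{eqn:entry}
 \max|A|\le\|A\|_*\le2T^{3/4}\max|A| .
\end{equation}
For the upper bound, extend $A$ by zero to pairs of unequal parity, and let $\zeta$ be uniform on $\{\pm1\}^{[T]}$. Then $A=\Ex[(A\zeta)\otimes\zeta]$, and
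\[
 \Ex\max_m|(A\zeta)_m|\le\Big(\sum_m\Ex(A\zeta)_m^4\Big)^{1/4}\le(3T^3)^{1/4}\max|A| .
\]

Let $\psi=\varphi^{-1}$, so that $\psi(0)=\psi'(0)=1$. Fix $\epsilon>0$ such that $\psi$ is defined on a neighborhood of $[-2\epsilon,2\epsilon]$ and both $\psi$ and $\psi'$ lie in $[1/2,2]$ on that interval.

\subsection{Absorbing an error}

\begin{lemma}
\label{lem:absorb}
Let $\alpha\ne2$. There is a $c_0=c_0(\alpha)>0$ with the following property. If $A$ is supported in $[T]^2$ and $\|A\|_*\le a$, then there is a finitely supported balanced $\nu$, of mass at most $Ca$ and with path values in $[1/C,C]$, such that
\[
 G_\nu=c_0aJ_T+A+B,
\]
where $B$ is supported in $[T+1]^2$ and $\|B\|_*\le a/2$. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
By linearity we may take $a=1$ and $A=\xi\otimes\zeta$ with $\xi,\zeta\in\{\pm1\}^{[T]}$. Put $\theta=1/20$. Since $\alpha\ne2$, there is a $v\neq1$ with $\varphi'(v)=\theta^2$. Choose $v_0$ on the other side of $1$, and $\pi\in(0,1)$ with $\pi\varphi(v)+(1-\pi)\varphi(v_0)=0$. Let $\sigma$ equal $1,-1,0$ with probabilities $\pi/2,\pi/2,1-\pi$. For small $t>0$ and $j=\pm1$, define
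\[
 W^j=1-jt\sigma,\qquad
 V^j=\begin{cases}v+jt\sigma/\theta,&\sigma\ne0,\\ v_t,&\sigma=0.\end{cases}
\]
Here $v_t$ is chosen so that $\Ex\varphi(V^j)=\Ex\varphi(W^j)$. Neither mean depends on $j$, and $v_t\to v_0$ as $t\to0$. Write the common mean as $\varphi(w)$.

Split each variable into its even and odd parts as a function of $\sigma$. Even and odd parts are uncorrelated, and the even part of $W^j$ is constant. Hence, for $j,k=\pm1$,
\begin{align*}
 \Cov(V^j,\varphi(V^k))&=e_1+c_1jk, \\
 \Cov(V^j,\varphi(W^k))&=e_2-c_2jk,\\
 \Cov(W^j,\varphi(W^k))&=c_3jk, \\
 \Cov(W^j,\varphi(V^k))&=-c_4jk .
\end{align*}
As $t\to0$, we have $c_1\sim c_3\sim\pi t^2$, $c_2\sim\pi t^2/\theta$ and $c_4\sim\pi t^2\theta$. Also $e_2\to0$, and
\[
 e_1\to\pi(1-\pi)(v-v_0)[\varphi(v)-\varphi(v_0)]>0 .
\]
Fix $t$ so small that $e_1>e_2$ and $|c_1|+|c_3|+|c_4|\le c_2/4$.

Fix a parity, and let $S$ consist of the elements of $[T]$ of that parity. Define a random path by
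\[
 U_n=V^{\xi_n},\quad U_{n-1}=W^{\zeta_n}\qquad(n\in S),
\]
and $U_n=w$ at all other times. Its law is balanced, so its kernel is $\Cov(U_m,\varphi(U_n)-\varphi(U_{n-1}))$. Set $\xi$ and $\zeta$ to zero off $S$ for the moment. For $m,n$ of the chosen parity, the kernel is
\[
 (e_1-e_2)1_S(m)1_S(n)+c_1\xi_m\xi_n+c_2\xi_m\zeta_n .
\]
For $m,n$ of the other parity, it is
\[
 c_3\zeta_{m+1}\zeta_{n+1}+c_4\zeta_{m+1}\xi_{n-1}.
\]
Let $\nu$ be the sum of the laws for the two parities, divided by $c_2$. The lemma follows with $c_0=(e_1-e_2)/c_2$.
\end{IEEEproof}

\subsection{Approximating a Lipschitz kernel}

Let $(\ell_n)_{n\ge1}$ be nondecreasing, with
\begin{equation}
\label{eqn:levels}
 1\le\ell_n^{\alpha+1}\le n^{1/8}.
\end{equation}
Define
\[
 \kappa_n=\ell_n^{|\alpha-2|/2}=\ell_n^{\alpha\beta},\qquad M_T=T^{7/8}+\sum_{\tau=1}^T\frac1{\kappa_\tau}.
\]

\begin{lemma}
\label{lem:switch}
Let $L$ be a real function on all of $[T]^2$ with $|L(n,n)|\le1$ and $|L(m,n)-L(m-1,n)|\le1$. There is a finitely supported balanced $\nu$ of mass at most $CT$ such that $G_\nu-LJ_T$ is supported in $[2T]^2$ and
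\[
 \|G_\nu-LJ_T\|_*\le CM_T .
\]
Its paths take values in $[1/2,2\ell_T]$, and satisfy $u_k/u_l\le4\ell_n$ whenever $k,l\le n$. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
With $D_\tau(n)=L(\tau,n)-L(\tau-1,n)$, we have on $[T]^2$
\[
 L(m,n)=L(n,n)+\sum_{\tau=2}^T\big(1_{n<\tau\le m}-1_{m<\tau\le n}\big)D_\tau(n).
\]
The first term has norm at most $1$. Separating the parities writes the $\tau$th summand as a sum of four kernels $g\otimes h$ of the following type. The sequences $g$ and $h$ are bounded by $1$ and supported in the same parity class, one in $[1,\tau)$ and the other in $[\tau,T]$. We approximate each such kernel separately.

Write $\kappa=\kappa_\tau$. Label the two numbers $1$ and $\ell_\tau$ as $v_-$ and $v_+$, so that $\varphi'(v_+)=\kappa^2\varphi'(v_-)$. Let $(a_n)$ be the path that is constant on each of $[0,\tau)$ and $[\tau,\tau+T)$, with value $v_-$ on the interval that carries $g$ and $v_+$ on the one that carries $h$. For $n\ge\tau+T$, define it by $2\varphi(a_n)=\varphi(v_-)+\varphi(v_+)$. Let $\tilde a$ be the same path with $v_-$ and $v_+$ exchanged. Then $\varphi(a_n)+\varphi(\tilde a_n)$ is constant in $n$.

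We perturb $(a_n)$ to $u_n^\pm=a_n\psi(\pm z_n)$. With $X(z)=[\psi(z)-\psi(-z)]/2$, the numbers $z_n$ are defined by
\begin{align*}
 X(z_n)&=\epsilon g_nv_-^{-\alpha/2}\quad\text{if }g_n\neq0,\\
 z_n&=\epsilon h_nv_+^{-\alpha/2}\quad\text{otherwise}.
\end{align*}
Since $v_\pm\ge1$ and $1/2\le X'\le2$ on $[-2\epsilon,2\epsilon]$, this is possible with $|z_n|\le2\epsilon$. Thus $u_n^\pm/a_n\in[1/2,2]$. As $(a_n)$ is constant before time $\tau$, the stated bounds on path values and ratios hold for $u^\pm$ and $\tilde a$.

Put $x_n=a_nX(z_n)$ and $y_n=a_n^{\alpha-1}z_n$. Then $u_n^\pm=\bar u_n\pm x_n$, where $\bar u=(u^++u^-)/2$. By (\ref{eqn:scale}), $\varphi(u_n^\pm)=\varphi(a_n)\pm y_n$. Moreover,
\[
 x=\frac{\epsilon}{\sqrt{\varphi'(v_-)}}\Big(g+\frac{\tilde h}{\kappa}\Big),\quad
 y=\epsilon\sqrt{\varphi'(v_+)}\Big(h+\frac{\tilde g}{\kappa}\Big),
\]
with $|\tilde g|,|\tilde h|\le2$. Consequently
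\begin{equation}
\label{eqn:gain}
 \Big\|\frac{x\otimes y}{\epsilon^2\kappa}-g\otimes h\Big\|_*\le\frac8\kappa .
\end{equation}

Give the paths $u^+,u^-,\tilde a$ the masses $\frac12,\frac12,1$, each divided by $\epsilon^2\kappa$. This measure is balanced. Since $x_my_{n-1}=0$ for $m\equiv n$, its kernel is
\[
 \frac{x_my_n+(\bar u_m-\tilde a_m)[\varphi(a_n)-\varphi(a_{n-1})]}{\epsilon^2\kappa}.
\]
The second term in the numerator vanishes unless $m<\tau+T$ and $n\in\{\tau,\tau+T\}$. By (\ref{eqn:levels}), its absolute value is at most $2\ell_\tau^{\alpha+1}\le2T^{1/8}$.

Let $\nu$ be the sum of these $4(T-1)$ measures. Each column receives at most four of the second terms. Their sum is thus supported in $[2T]^2$ with entries bounded by $CT^{1/8}$, and has norm at most $CT^{7/8}$ by (\ref{eqn:entry}). The errors (\ref{eqn:gain}) add up to at most $32\sum_{\tau\le T}1/\kappa_\tau$.
\end{IEEEproof}

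\subsection{The drifting sequence}

Let $\sigma_j$, $j\in\mathbb Z$, be independent fair signs, and let $\omega$ be uniform on $[0,1]$ and independent of them. Let $Z(t)$ be the piecewise linear interpolation of the values $Z(j+\omega)=\sigma_j$. Then $|Z|\le1$, $Z$ is $2$-Lipschitz, and the law of $Z(t)$ is symmetric and does not depend on $t$. Given $\omega$, values of $Z$ at times at least $2$ apart involve disjoint sets of signs.

Put $\Psi(y)=\int_0^y\psi$ and $F(z)=\Ex\Psi(zZ(0))$. The derivative $F'(z)=\Ex[Z(0)\psi(zZ(0))]$ is positive and continuous on $[\epsilon,2\epsilon]$. Suppose that $(b_n)_{n\ge1}$ is a nonnegative sequence with
\begin{equation}
\label{eqn:b}
 0\le b_{n-1}-b_n\le n^{-2},\qquad\sum_nb_n\le F(2\epsilon)-F(\epsilon).
\end{equation}
Then $b_n\le1/n$. For $n\ge0$, define $z_n\in[\epsilon,2\epsilon]$ and $Y_n$ by
\[
 F(z_n)=F(2\epsilon)-\sum_{j=1}^nb_j,\qquad Y_n=z_nZ(\log(n+1)).
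\]
We have $|Y_n-Y_{n-1}|\le C/n$. Let $\nu_*$ be the law of the path $(\psi(Y_n))$. It is balanced, because $\Ex Y_n=0$. Its kernel is the restriction of the function
\[
 S(m,n)=\Ex[\psi(Y_m)(Y_n-Y_{n-1})],\qquad m,n\ge1 .
\]
Conditioning on $\omega$ shows that $S(m,n)=0$ unless $1/20\le m/n\le20$. The bound on the increments of $Y$ gives
\[
 |S(m,n)|\le \frac Cn,\qquad|S(m,n)-S(m-1,n)|\le \frac C{mn}.
\]
Since $\Ex\Psi(Y_n)-\Ex\Psi(Y_{n-1})=-b_n$, Taylor's formula gives $|S(n,n)+b_n|\le C/n^2$. Now define
\begin{equation}
\label{eqn:L}
 L(m,n)=-l^2\,[S(m,n)+b_l],\qquad l=\max\{m,n\}.
\end{equation}
The preceding estimates and (\ref{eqn:b}) show that
\begin{equation}
\label{eqn:Llip}
 |L(n,n)|\le C_1,\qquad|L(m,n)-L(m-1,n)|\le C_1 .
\end{equation}
The constant $C_1$ is the same for all sequences $(b_n)$ satisfying (\ref{eqn:b}).

\subsection{Exact cancellation}

Assume from now on that
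\begin{equation}
\label{eqn:kappa}
 \sum_n\frac1{n\kappa_n}<\infty .
\end{equation}
Then $M_T=o(T)$ and $\sum_TM_T/T^2<\infty$. Let $C_2$ be $C_1$ times the constant in Lemma \ref{lem:switch}, and put
\[
 w_T=T^{-2}-(T+1)^{-2},\qquad \varepsilon_T=4C_2w_TM_T .
\]
Thus $\varepsilon_T=o(T^{-2})$ and $\sum_TT\varepsilon_T<\infty$. Also $\varepsilon_{T-1}/\varepsilon_T\le w_{T-1}/w_T\to1$. Choose $n_0\ge 2$ so large that
\[
 \varepsilon_{T-1}\le\tfrac32\varepsilon_T,\qquad c_0\varepsilon_T\le(2T+1)^{-2}\qquad(T\ge n_0),
\]
and $2c_0\sum_{T\ge n_0}T\varepsilon_T\le F(2\epsilon)-F(\epsilon)$. The sequence
\[
 b_l:=c_0\sum_{T\ge\max\{n_0,\,l/2\}}\varepsilon_T
\]
then satisfies (\ref{eqn:b}). We use it to define $\nu_*$, $S$ and $L$.

For each $T\ge n_0$, apply Lemma \ref{lem:switch} to $L/C_1$, as (\ref{eqn:Llip}) permits, and multiply the measure by $C_1w_T$. This gives a balanced $\nu_T$ with
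\[
 G_{\nu_T}=w_TLJ_T+\Delta_T,\qquad\|\Delta_T\|_*\le \varepsilon_T/4,
\]
where $\Delta_T$ is supported in $[2T]^2$. Starting from $B_{n_0-1}=0$, we next choose balanced measures $\tilde\nu_T$ recursively so that
\[
 G_{\tilde\nu_T}=c_0\varepsilon_TJ_{2T}-\Delta_T-B_{T-1}+B_T,
\]
where $B_T$ is supported in $[2T+1]^2$ and $\|B_T\|_*\le \varepsilon_T/2$. Lemma \ref{lem:absorb} allows this, because $\Delta_T+B_{T-1}$ is supported in $[2T]^2$ and has norm at most $\varepsilon_T/4+\varepsilon_{T-1}/2\le \varepsilon_T$. Define
\[
 \nu=\nu_*+\sum_{T\ge n_0}(\nu_T+\tilde\nu_T).
\]

The $T$th summand has mass at most $CT^{-2}$ and path values in $[1/C,C\ell_T]$. By (\ref{eqn:levels}),
\begin{equation}
\label{eqn:mass}
 \int\big(1+\sup_nu_n\big)^{\alpha+1}d(\nu_T+\tilde\nu_T)\le CT^{-15/8}.
\end{equation}
So $\nu$ is finite and balanced, and its kernel may be computed term by term. The $\Delta_T$ cancel, while the $B_T$ telescope and tend to zero. For $l=\max\{m,n\}\ge n_0$ we have $\sum_{T\ge l}w_T=l^{-2}$, and (\ref{eqn:L}) gives
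\begin{equation}
\label{eqn:zero}
 G_\nu(m,n)=S(m,n)+l^{-2}L(m,n)+b_l=0 .
\end{equation}

\subsection{Completion of the proof}

Let $\Theta_n=\int u_{n_0+n}^\alpha\,d\nu$. The part $\nu_*$ and (\ref{eqn:mass}) show that $2^{-\alpha}\le\Theta_n\le C$. On the space of paths, define
\[
 d\mu=u_{n_0}^\alpha\,d\nu/\Theta_0,\qquad v_n=u_{n_0+n}/u_{n_0}.
\]
This $\mu$ is a Borel probability measure on a Polish space, and so is the image of Lebesgue measure under a measurable map. Composition with that map transfers the example to $[0,1]$.

Almost every path satisfies $u_k/u_l\le C\ell_n$ for $k,l\le n$. Hence each $v_n$ is bounded away from $0$ and $\infty$. By (\ref{eqn:scale}),
\[
 f_n=u_{n_0}^{1-\alpha}\,[\varphi(u_{n_0+n})-\varphi(u_{n_0+n-1})],
\]
and so (\ref{eqn:moments}) follows from (\ref{eqn:zero}). As $v_0=1$, Lemma \ref{lem:converse} provides two linear families and the orbit of $R=\mu$. Because $\nu$ is balanced, $\int f_nu_{n_0}^{-1}\,d\mu=0$ for all $n$. The bounded positive density $p_*$ proportional to $1/u_{n_0}$ therefore belongs to both families.

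Since $dQ_n'/d\nu=u_{n_0+n}^\alpha/\Theta_n$, there is a constant $C_3\geq 1$ such that
\begin{equation}
\label{eqn:ratio}
 \Lambda_n\le C_3\,\ell_{n+n_0}^\alpha .
\end{equation}
On the paths of $\nu_*$, and of $\nu_T+\tilde\nu_T$ with $T\le n$, we even have $\sup_k\Lambda_k\le C_3\ell_n^\alpha$. By (\ref{eqn:mass}), the remaining summands contribute at most $Cn^{-7/8}$ to $\mu$. The constant $C_3$ does not depend on the sequence $(\ell_n)$, which we now specify:
\[
 \ell_n=\min\Big\{n^{\frac1{8(\alpha+1)}},\ \max\{1,K_{\lceil n/2\rceil}/C_3\}^{1/\alpha}\Big\}.
\]
It is nondecreasing and satisfies (\ref{eqn:levels}). The hypothesis on $(K_n)$ gives (\ref{eqn:kappa}), and also $K_n\to\infty$. For all large $n$ we then have $C_3\ell_{n+n_0}^\alpha\le K_n$. This proves properties 1) and 2).

For property 3), let $n$ be large and $m\ge20n$. Write $Y=Y_{n_0+m}$ and $\hat Y=Y_{n_0+n}$. Keeping only the part $\nu_*$ of $\nu$,
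\[
 |Q_m'-Q_n'|\ge\Ex\big|\psi(Y)^\alpha/\Theta_m-\psi(\hat Y)^\alpha/\Theta_n\big| .
\]
Given $\omega$, the variables $Y$ and $\hat Y$ involve disjoint sets of signs. So $(Y,\hat Y)$ and $(-Y,\hat Y)$ have the same law. By the triangle inequality, the right side is at least
\[
 \frac{\Ex|\psi(Y)^\alpha-\psi(-Y)^\alpha|}{2\Theta_m}.
\]
Since $z_{n_0+m}\ge\epsilon$ and $\Theta_m\le C$, this is bounded below by a positive constant that depends only on $\alpha$. The theorem is proved.

It remains to justify Remark \ref{rem:closed}. For $\alpha\ge1$, convergence in $L^\alpha(\mu)$ implies convergence in $L^1(\mu)$, which preserves total mass and the bounded constraints. Let $\alpha<1$. The integrals $\int v_n\,d\mu$ are bounded away from zero because of $\nu_*$, and $\sup_nv_n$ is $\mu$-integrable by (\ref{eqn:mass}). Hence $\bar p=p_*+\sup_nq_n$ is integrable. The members of $E_i$ with $p\le\bar p$ form a convex set, which is closed in $L^\alpha(\mu)$ by dominated convergence. This set contains $p_*$ and every iterate $Q_n$ with $n\ge1$ and $n\equiv i\pmod 2$, so the orbit is unchanged. $\hfill\IEEEQEDclosed$

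\end{document}
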